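\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\D}{\mathcal{D}}
\newcommand{\HG}{\mathcal{H}}

\title{Solidarity among outsiders in cost allocation with grouped users:\\ the Shapley value or a parametric rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some users of a highway form an alliance, the payments of the others change. We study the requirement that these outsiders be affected in the same direction. We consider values that depend only on the game played among the unions and that are efficient, anonymous, covariant, reasonable in the sense of Milnor, and continuous. The domain is any class of cost games that contains the generalized highway games and is closed under renaming, direct sums, and alliances. We prove that such a value meets the requirement in exactly two cases. Either it is the Shapley value and no outsider ever gains from an alliance, or it charges separable costs and divides the remainder by a parametric rationing rule, as the Tijs value does on concave games. Neither additivity nor proportionality is assumed. Among these values on generalized highway games, only the Shapley and Tijs values can be collected through a toll on each section, and only the Shapley value never penalizes an alliance. On all concave games, or all balanced games, only the parametric rules remain. On the class of all games, no such value exists.
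\end{abstract}

\section{Introduction}

This paper deals with the effect that an alliance of highway users has on those who do not join it. An alliance changes neither the road nor the trips made on it, and the outsiders have no part in its formation. It is therefore hard to justify that, as a result, one outsider pays more while another pays less. Our objective is to determine, under standard assumptions, all the allocation rules for which this never happens.

Highway games were introduced by \citet{Mosquera2007} and \citet{Kuipers2013}. \citet{Sudholter2017} allow disconnected routes and characterize several solutions. To represent users who negotiate together, \citet{Gomez2024} add the a priori unions of \citet{Owen1977}, as \citet{Vazquez1997} and \citet{Casas2003} had done for airports. They study three coalitional values, each of which divides the cost among the unions by either the Shapley value \citep{Shapley1953} or the Tijs value \citep{Tijs1981}. They show that an alliance is never harmed under the former. The latter lets busy sections help to finance quiet ones, but it may penalize an alliance.

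That work raises two questions. Why should one use these two values, and not one of the many rules between them? And is there a rule that keeps the subsidies of the Tijs value without ever penalizing an alliance? The existing characterizations do not decide this, because they treat each value separately. An independence axiom excludes subsidies in one case, and a proportionality axiom fixes their form in the other.

Mergers of players have mostly been studied from the viewpoint of those who merge. See \citet{Haller1994}, \citet{Derks2000}, and \citet{Knudsen2012} for cooperative games, \citet{Brink2014} for union values, and \citet{Frutos1999} and \citet{Ju2003} for rationing problems. \citet{Segal2003} expresses the effect of collusion on a third player, under random-order values, through third differences of the game. Related properties have been used to characterize the Shapley value without additivity. \citet{Dong2012} prevent highway users from gaining by breaking up their trips, and \citet{Basteck2023} prevent coalitions from gaining by misreporting their worths. Closest to our treatment of the Shapley value is \citet{Besner2022}, one of whose axioms states that a merger of two players without synergies leaves third players unaffected.

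The principle that agents who are not responsible for a change should be affected in the same direction comes from the theory of fair division \citep{Thomson1983}. In rationing problems it is closely tied to consistency \citep{Chun1999}, and hence to the parametric rules of \citet{Young1987}. There, however, each agent is described by a single claim from the outset. In a cooperative game a payment may depend on the costs of all coalitions, and the difficulty is to find out how much of this information a rule can use.

Our first contribution is to show that there are exactly two possibilities. We call a value \emph{regular} if it is efficient, anonymous, covariant, reasonable, and continuous. We call a class of games \emph{rich} if it contains the generalized highway games and is closed under renaming, direct sums, and alliances. Theorem~\ref{th:main} states that a regular value on a rich class satisfies solidarity among outsiders if and only if one of the following holds:
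\begin{itemize}
\item it is the Shapley value, and no alliance in the class lowers the payment of an outsider;
\item it charges each player $i$ the amount $M_i+g(c(i)-M_i,\lambda)$, where $M_i$ is the separable cost, $c(i)$ is the stand-alone cost, $g$ is a fixed function that is non-decreasing in $\lambda$, and $\lambda$ balances the budget.
\end{itemize}
The proof rests on the following fact. If, in even one game, a value makes one independent component subsidize another, then in every game it uses only the separable, stand-alone, and total costs. If it never does so, it is additive.

Our second contribution answers the two questions above for regular values with this solidarity property. On generalized highway games, the Shapley and Tijs values are the only ones that can be collected through a toll on each section (Theorem~\ref{th:tolls}). The Shapley value is the only one that never penalizes an alliance, and also the only one in the core (Theorem~\ref{th:alliances}). We then determine which of the two types exist on larger classes. In particular, maintenance costs can eliminate the first type even when the core is nonempty.

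Section~\ref{sec:prel} fixes the model and the notation. Section~\ref{sec:main} contains the classification and its consequences. Section~\ref{sec:ap9} illustrates them with published fares for the AP-9 highway, and Section~\ref{sec:concl} discusses their scope.

\section{Preliminaries}\label{sec:prel}

We first recall the games and values involved, and then describe the operations on games that the proofs use.

\subsection{Cost games and generalized highway problems}

A \emph{cost game} is a pair $(N,c)$, where $N$ is a finite nonempty set of players and $c\colon 2^N\to\mathbb{R}$ satisfies $c(\emptyset)=0$. We usually denote it by $c$. The space of games on $N$ is $G(N)$. The \emph{marginal cost} of $i$ at $S\subseteq N\setminus\{i\}$ is $\Delta_ic(S)=c(S\cup\{i\})-c(S)$. We write
\[
M_i(c)=c(N)-c(N\setminus\{i\}),\qquad d_i(c)=c(i)-M_i(c),\qquad E(c)=c(N)-\sum_{i\in N}M_i(c).
\]
These are the \emph{separable cost} of $i$, the \emph{shared cost} of $i$, and the \emph{non-separable cost} of the game. A vector $a\in\mathbb{R}^N$ is identified with the \emph{additive game} $a(S)=\sum_{i\in S}a_i$.

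The \emph{core} consists of the vectors $x$ with $x(N)=c(N)$ and $x(S)\le c(S)$ for all $S\subseteq N$. A game is \emph{balanced} if its core is nonempty, and \emph{concave} if each $\Delta_ic(S)$ is non-increasing in $S$. It is \emph{subadditive} if $c(S\cup S')\le c(S)+c(S')$ for all disjoint $S$ and $S'$.

For $\emptyset\ne Q\subseteq N$, let $u_Q(S)=1$ if $S\cap Q\neq\emptyset$, and $u_Q(S)=0$ otherwise. These games are the duals of the unanimity games, and they form a basis of $G(N)$. The \emph{Shapley value} of $c=\sum_Qw_Qu_Q$ is
\[
\Phi_i(c)=\sum_{Q\ni i}\frac{w_Q}{|Q|}.
\]
For a concave game, the \emph{Tijs value} is
\[
\tau_i(c)=M_i(c)+E(c)\cdot\frac{d_i(c)}{\sum_{j\in N}d_j(c)},
\]
where the second term is zero if all shared costs vanish.

\begin{definition}[\citealp{Sudholter2017}]
A \emph{generalized highway problem} $(N,K,C,T)$ consists of a set of agents $N$, a finite set of sections $K$, a cost $C(t)\ge0$ for each $t\in K$, and a nonempty route $T(i)\subseteq K$ for each $i\in N$. Every section lies on some route. In the associated \emph{generalized highway game}, $c(S)$ is the total cost of the sections in $\bigcup_{i\in S}T(i)$.
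\end{definition}

We denote the class of these games by $\HG$. If $N_t$ is the set of users of section $t$, then $c=\sum_{t\in K}C(t)u_{N_t}$. Since sections of zero cost are allowed, $\HG$ consists of all non-negative combinations of the games $u_Q$. These games are concave. Here $M_i(c)$ is the cost of the sections used only by $i$, and $d_i(c)$ is the cost of the other sections in $T(i)$.

\subsection{A priori unions, alliances, and rich classes}

Let $P$ be a partition of $N$ into a priori unions. The \emph{quotient game} $c_P$ has the unions as players, and assigns to a set of unions the cost of all their members. We study rules in which the total payments of the unions are $f(c_P)$ for some value $f$. For the Owen value and the Shapley--Tijs value of \citet{Gomez2024} we have $f=\Phi$, and for the coalitional Tijs value we have $f=\tau$. From now on, a player may therefore be read as a union.

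The quotient games of highway problems with a priori unions are exactly the games in $\HG$. This holds even if individual routes must be connected, since a union may consist of one single-section user for each section of its route.

Let $S\subseteq N$ with $|S|\ge2$. The \emph{alliance} of $S$ produces the game $c/S$ on $(N\setminus S)\cup\{s\}$, where $s$ is a new player and
\[
(c/S)(X)=c(X),\qquad (c/S)(X\cup\{s\})=c(X\cup S)\qquad\text{for all }X\subseteq N\setminus S.
\]
The players in $N\setminus S$ are the \emph{outsiders}.

The \emph{direct sum} of games $c$ and $c'$ on disjoint sets $N$ and $N'$ is given by $(c\oplus c')(X)=c(X\cap N)+c'(X\cap N')$. For highways, it describes two stretches of road with no common user. We write $c^{[m]}$ for the direct sum of $m$ disjoint copies of $c$. A summand $c^{[0]}$ is omitted.

\begin{remark}\label{rem:inv}
An alliance does not change $M_i$ or $d_i$ for any outsider $i$. Taking a direct sum does not change $M_i$, $d_i$, or the set of marginal costs of any player.
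\end{remark}

\begin{definition}
A class $\D$ of cost games is \emph{rich} if it contains $\HG$ and is closed under renaming players, direct sums, and alliances. A \emph{value} on $\D$ assigns a vector $f(c)\in\mathbb{R}^N$ to each $(N,c)\in\D$.
\end{definition}

The class $\HG$ is rich. So are the classes of concave games, balanced games, subadditive games, and all games.

\section{Main results}\label{sec:main}

After introducing the properties, we treat separately the values that allow subsidies between the summands of a direct sum and those that do not. The two cases are then combined into the characterizations.

\subsection{Properties and auxiliary results}

\begin{definition}
A value $f$ on a rich class $\D$ is \emph{regular} if it satisfies the following properties.
\begin{itemize}
\item \textbf{Pareto optimality} (PO): $\sum_{i\in N}f_i(c)=c(N)$.
\item \textbf{Anonymity} (AN): Renaming the players renames their payments accordingly.
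\item \textbf{Covariance} (COV): If $a$ is additive and $c,c+a\in\D$, then $f(c+a)=f(c)+a$.
\item \textbf{Reasonableness} (REAS): $\min_S\Delta_ic(S)\le f_i(c)\le\max_S\Delta_ic(S)$ for all $i\in N$.
\item \textbf{Continuity} (CONT): For each $N$, $f$ is continuous on $\D\cap G(N)$.
\end{itemize}
\end{definition}

On highways, (COV) says that a section used by a single union is charged to that union and has no other effect. (REAS) goes back to \citet{Milnor1952}. For concave games it reads $M_i(c)\le f_i(c)\le c(i)$. The Shapley value is regular on every rich class.

\begin{definition}
Let $f$ be a value on a rich class $\D$. Each of the following properties is required for all $(N,c)\in\D$ and all $S\subseteq N$ with $|S|\ge2$.
\begin{itemize}
\item \textbf{Solidarity among outsiders} (SOL): Either $f_i(c/S)\ge f_i(c)$ for all $i\in N\setminus S$, or $f_i(c/S)\le f_i(c)$ for all $i\in N\setminus S$.
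\item \textbf{No gain for outsiders} (NGO): $f_i(c/S)\ge f_i(c)$ for all $i\in N\setminus S$.
\item \textbf{Profitable alliances} (PA): $f_s(c/S)\le\sum_{i\in S}f_i(c)$.
\end{itemize}
\end{definition}

(SOL) restricts neither the size nor the direction of the change, and it allows some outsiders to be unaffected. (NGO) implies (SOL) and, together with (PO), it implies (PA). Property (PA) is the one studied by \citet{Vazquez1997} and \citet{Gomez2024}.

\begin{definition}\label{def:par}
A value $f$ on $\D$ is \emph{parametric} if there is a function $g\colon\mathbb{R}\times[0,1]\to\mathbb{R}$ such that:
\begin{enumerate}
\item $g(d,\lambda)$ lies between $0$ and $d$ and is non-decreasing in $\lambda$;
\item for each $(N,c)\in\D$ there is $\lambda\in[0,1]$ with $f_i(c)=M_i(c)+g(d_i(c),\lambda)$ for all $i\in N$.
\end{enumerate}
\end{definition}

Under (PO), the function $g$ determines the value, because all solutions $\lambda$ of $\sum_ig(d_i(c),\lambda)=E(c)$ give the same payments. Thus the non-separable cost is divided as in \citet{Young1987}, with the shared costs as claims. We do not require $g$ itself to be continuous. On concave games, the Tijs value corresponds to $g(d,\lambda)=\lambda d$ for $d\ge0$.

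Given a value $f$, we call
\[
y_i(c)=f_i(c)-M_i(c)
\]
the \emph{share} of $i$. Two games are \emph{equivalent} if one is obtained from the other by renaming the players and adding an additive game. Under (AN) and (COV), corresponding players in equivalent games of $\D$ have the same share. By Remark~\ref{rem:inv}, (SOL) may be stated with shares in place of payments.

\begin{lemma}\label{lem:dummy}
Let $f$ be a regular value satisfying (SOL) on a rich class $\D$. If $(N,c)\in\D$ and $z\in\D$ is a one-player game, then $f_i(c\oplus z)=f_i(c)$ for all $i\in N$.
\end{lemma}

\begin{proof}
Put $\delta_i=f_i(c)-f_i(c\oplus z)$ for $i\in N$. By (REAS), the player of $z$ pays its own cost, so $\sum_{i\in N}\delta_i=0$. This settles the case $|N|=1$.

If $|N|=2$, exchanging the two players changes $c$ by an additive game. They therefore have equal shares in $c$, and also in $c\oplus z$. The two coordinates of $\delta$ are then equal, so both are zero.

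Let $|N|\ge3$ and suppose that $\delta\ne0$. Take $i,k\in N$ with $\delta_i>0>\delta_k$, and a third player $j\in N$. In $c\oplus z$, let $j$ form an alliance with the player of $z$. The resulting game is equivalent to $c$, and in it the outsiders $i$ and $k$ pay $f_i(c)$ and $f_k(c)$. Their payments have moved in opposite directions, contradicting (SOL).
\end{proof}

For games $(N,c)$ and $(N',c')$ in $\D$, define the \emph{subsidy} from $c$ to $c'$ by
\[
e(c,c')=\sum_{i\in N}f_i(c\oplus c')-c(N).
\]
By (PO), $e(c,c')=-e(c',c)$. We say that $f$ \emph{has a cross-subsidy} if $e(c,c')\ne0$ for some $c,c'\in\D$. We also put
\[
R(c)=\sum_{i\in N}\Big(\max_S\Delta_ic(S)-\min_S\Delta_ic(S)\Big).
\]
Note that $R(c\oplus c')=R(c)+R(c')$.

\begin{lemma}\label{lem:sum}
Let $f$ be a regular value satisfying (SOL) on a rich class $\D$. Let $(N,c),(N',c')\in\D$ and $m\ge1$.
\begin{enumerate}
\item[(i)] The numbers $f_i(c\oplus c')-f_i(c)$, $i\in N$, are all non-negative or all non-positive. Their sum is $e(c,c')$, and $|e(c,c')|\le R(c')$.
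\item[(ii)] In $c^{[m]}$, each copy of a player $i$ pays $f_i(c)$.
\item[(iii)] In $c^{[m]}\oplus c'$, the payment of each copy of $i\in N$ differs from $f_i(c)$ by at most $R(c')/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $|N'|=1$, the differences vanish by Lemma~\ref{lem:dummy}. Otherwise, form the alliance of $N'$ in $c\oplus c'$. By Lemma~\ref{lem:dummy} the outsiders then pay $f(c)$, so (SOL) gives the statement about signs. The sum is $e(c,c')$ by (PO). For $j\in N'$, both $f_j(c\oplus c')$ and $f_j(c')$ lie between the least and the greatest marginal cost of $j$ in $c'$. Hence $|e(c,c')|=|e(c',c)|\le R(c')$.

(ii) By (AN) and (PO), each copy of $c$ pays $c(N)$ in total. Its subsidy to the remaining copies is zero, and (i) applies.

(iii) Apply (i) to $c^{[m]}$ and $c'$, and use (ii). The absolute changes in payments add up to at most $R(c')$. By (AN), the $m$ copies of $i$ undergo the same change.
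\end{proof}

\subsection{Values with cross-subsidies}

The next proposition is the central step of the paper. A cross-subsidy in a single game forces equal treatment of equal shared costs in every game, however differently those costs are shared.

\begin{proposition}\label{prop:equal}
Let $f$ be a regular value satisfying (SOL) on a rich class $\D$, and suppose that $f$ has a cross-subsidy. Then, for every $(N,c)\in\D$ and all $i,j\in N$,
\[
d_i(c)=d_j(c)\quad\text{implies}\quad y_i(c)=y_j(c).
\]
Moreover, $y_i(c)$ lies between $0$ and $d_i(c)$ for every $i\in N$.
\end{proposition}

\begin{proof}
\emph{Step 1.} We first prove the implication for every game $b=p\oplus q$ with $p,q\in\D$ and $\eta:=e(p,q)>0$. Suppose that two players $i$ and $j$ of $b$ satisfy $d_i(b)=d_j(b)=d$ and $y_i(b)<y_j(b)$. Choose an integer $r\ge1$ such that
\begin{equation}\label{eq:r}
\frac{R(b)}{2r}<y_j(b)-y_i(b).
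\end{equation}

In $b^{[2r]}$, mark player $i$ in the first $r$ copies and player $j$ in the other $r$ copies. Let all unmarked players form an alliance $s$, and call the resulting game $\hat b\in\D$. The copy containing a marked player $v$ contributes to $\hat b$ a two-player game on $\{v,s\}$ in which $v$ has shared cost $d$. Such a game equals $d\,u_{\{v,s\}}$ plus an additive game. Therefore $\hat b$ is equivalent to $d\sum_vu_{\{v,s\}}$, where $v$ runs over the $2r$ marked players.

For integers $k,l\ge0$, consider
\[
b_{k,l}=\hat b\oplus p^{[k]}\oplus q^{[l]}.
\]
Exchanging two marked players changes $b_{k,l}$ by an additive game. Hence all marked players have the same share in $b_{k,l}$, which we denote by $\alpha(k,l)$.

Up to equivalence, $b_{k,l}$ is obtained from $b^{[2r+k+l]}$ by a single alliance. The outsiders are the marked players of the first $2r$ copies of $b$, the players of $p$ in the next $k$ copies, and the players of $q$ in the last $l$ copies. The summands that lie entirely inside the alliance only add a constant to the marginal costs of $s$. By Lemma~\ref{lem:sum}(ii), before this alliance every player has the same share as in $b$. In particular, $r$ outsiders move from $y_i(b)$ to $\alpha(k,l)$, and $r$ outsiders move from $y_j(b)$ to $\alpha(k,l)$. By (SOL),
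\begin{equation}\label{eq:gap}
\alpha(k,l)\le y_i(b)\quad\text{or}\quad\alpha(k,l)\ge y_j(b).
\end{equation}

Now apply Lemma~\ref{lem:sum}(i) to $b_{k,l}$ and one further copy of $p$ or $q$. The $2r$ marked players undergo the same change, so
\[
|\alpha(k+1,l)-\alpha(k,l)|\le\frac{R(p)}{2r},\qquad |\alpha(k,l+1)-\alpha(k,l)|\le\frac{R(q)}{2r}.
\]
By \eqref{eq:r}, these steps are shorter than $y_j(b)-y_i(b)$. Thus the same alternative in \eqref{eq:gap} holds for all $(k,l)$.

Suppose that $\alpha(k,l)\ge y_j(b)$ for all $(k,l)$. The alliance then strictly raises the shares of the marked copies of $i$, so it lowers the share of no outsider. In $b_{k,0}$, each copy of $p$ therefore pays at least what it pays in $b$, which is its own cost plus $\eta$. By Lemma~\ref{lem:sum}(i),
\[
k\eta\le e(p^{[k]},\hat b)\le R(\hat b)\qquad\text{for all }k\ge1,
\]
which is impossible.

Suppose instead that $\alpha(k,l)\le y_i(b)$ for all $(k,l)$. The alliance then strictly lowers the shares of the marked copies of $j$, so it raises the share of no outsider. In $b_{0,l}$, each copy of $q$ pays at most its own cost minus $\eta$. This gives $l\eta\le R(\hat b)$ for all $l\ge1$, which is again impossible.

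\emph{Step 2.} Let $c\in\D$ be arbitrary, with $d_i(c)=d_j(c)$. Fix $p,q\in\D$ with $e(p,q)>0$, and consider $c^{[m]}\oplus p\oplus q$. By Lemma~\ref{lem:sum}(i), the players of $p\oplus q$ all pay at least, or all pay at most, what they pay in $p\oplus q$. In the first case $e(p,c^{[m]}\oplus q)>0$, and in the second case $e(c^{[m]}\oplus p,q)>0$. Either way Step~1 applies, so the copies of $i$ and $j$ have the same share in $c^{[m]}\oplus p\oplus q$. Letting $m\to\infty$ and using Lemma~\ref{lem:sum}(iii), we obtain $y_i(c)=y_j(c)$.

\emph{Step 3.} If $|N|=1$, then $y_i(c)=d_i(c)=0$. Otherwise, let $c'$ be the two-player game $c/(N\setminus\{i\})$, or $c$ itself if $|N|=2$. Both players of $c'$ have shared cost $d_i(c)$. By (REAS), their shares in $c^{[m]}\oplus c'$ lie between $0$ and $d_i(c)$. By Step~2, so do the shares of the copies of $i$ in that game. It remains to let $m\to\infty$.
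\end{proof}

To obtain a parametric representation, we must compare shares across games. The idea of ordering the problems and representing the order by a real number is borrowed from \citet{Young1987}. His theorem does not apply directly, because not every rationing problem arises from a game in $\D$.

\begin{proposition}\label{prop:par}
Let $f$ be a regular value satisfying (SOL) on a rich class $\D$. If $f$ has a cross-subsidy, then $f$ is parametric.
\end{proposition}

\begin{proof}
For $c,c'\in\D$, write $c\to c'$ if there are a player $i$ of $c$ and a player $j$ of $c'$ with $d_i(c)=d_j(c')$ and $y_i(c)<y_j(c')$. Let $\prec$ be the transitive closure of this relation. We use the following observation.
\begin{quote}
$(*)$ Let $c\to c'$, and let $b$ be a direct sum of games of $\D$ in which $c$ and $c'$ are two of the summands. If the subsidy from $c$ to the rest of $b$ is non-positive, then the subsidy from $c'$ to the rest of $b$ is negative.
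\end{quote}
Indeed, for $i$ and $j$ as above, Proposition~\ref{prop:equal} and Lemma~\ref{lem:sum}(i) give $y_j(b)=y_i(b)\le y_i(c)<y_j(c')$. The claim follows by applying Lemma~\ref{lem:sum}(i) to $c'$.

First, $c\prec c$ never holds. Proposition~\ref{prop:equal} excludes $c\to c$. Suppose that $c_1\to\dots\to c_n\to c_1$ with $n\ge2$, and take the direct sum of disjoint copies of these games. The subsidies from the $n$ summands to the rest add up to zero, so one of them is non-positive. Applying $(*)$ around the cycle shows that all of them are negative, a contradiction.

Second, we have
\begin{equation}\label{eq:arrows}
c\to c'\ \Longrightarrow\ e(c,c')>0\ \Longrightarrow\ c\to c\oplus c'\to c'.
\end{equation}
The first implication follows from $(*)$ and $e(c,c')+e(c',c)=0$. For the second, in $c\oplus c'$ some player of $c$ pays more than in $c$, and some player of $c'$ pays less than in $c'$.

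For each $n$, choose a countable dense subset of $\D\cap G(\{1,\dots,n\})$. Let $z_1,z_2,\dots$ enumerate all the chosen games, and define
\[
\lambda(c)=\sum_{k:\ z_k\prec c}2^{-k}\in[0,1].
\]
We claim that $c\to c'$ implies $\lambda(c)<\lambda(c')$. Put $b=c\oplus c'$. Two applications of \eqref{eq:arrows} give $e(c,b)>0$ and $e(b,c')>0$. By (AN) and (CONT), some $z_k$ satisfies $e(c,z_k)>0$ and $e(z_k,c')>0$. Then $c\prec z_k\prec c'$ by \eqref{eq:arrows}. Every term of $\lambda(c)$ occurs in $\lambda(c')$ by transitivity. The term $2^{-k}$ occurs only in $\lambda(c')$, since $z_k\prec c$ would give $c\prec c$. This proves the claim.

Finally, define
\[
g(d,\lambda)=\sup\Big(\{\min\{0,d\}\}\cup\{y_j(c') : (N',c')\in\D,\ j\in N',\ d_j(c')=d,\ \lambda(c')\le\lambda\}\Big).
\]
This function is non-decreasing in $\lambda$, and it lies between $0$ and $d$ by Proposition~\ref{prop:equal}. Clearly $g(d_i(c),\lambda(c))\ge y_i(c)$. A strict inequality would provide a game $c'$ with $c\to c'$ and $\lambda(c')\le\lambda(c)$, contrary to the claim. Hence $f_i(c)=M_i(c)+g(d_i(c),\lambda(c))$ for every $c\in\D$ and every player $i$.
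\end{proof}

\subsection{Values without cross-subsidies}

In the remaining case, the direction in (SOL) is determined. To see this, we combine an arbitrary alliance with one that is known, by symmetry, to raise some payment.

\begin{proposition}\label{prop:ngo}
Let $f$ be a regular value satisfying (SOL) on a rich class $\D$. If $f$ has no cross-subsidy, then $f$ satisfies (NGO).
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:sum}(i), the players of each summand of a direct sum pay what they pay in that summand alone.

Let $(N,c)\in\D$, let $S\subsetneq N$ with $|S|\ge2$, and put $h=c/S$. For $n\in\{2,3\}$ and $w>0$, define
\[
h_{n,w}=h^{[n]}+w\,u_{\{s_1,\dots,s_n\}},
\]
where $s_k$ is the allied player in the $k$-th copy of $h$. This game belongs to $\D$. Indeed, it is obtained from the direct sum of $h^{[n]}$ and a single section of cost $w$ with $n$ users, by allying the $k$-th user with $s_k$ for each $k$. By (AN) and (PO), each copy of $h$ pays $c(N)+w/n$ in $h_{n,w}$.

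In the game $c\oplus h_{3,w}$, the players of $c$ pay $f(c)$, and the first copy of $h$ pays $c(N)+w/3$. Let $S$ and all the players of the second and third copies of $h$ form one alliance. The resulting game is $h_{2,w}$, up to renaming and to an additive game that concerns only the new player. The first copy of $h$ consists of outsiders, and it now pays $c(N)+w/2$. Thus some outsider pays strictly more. By (SOL), no outsider pays less, and so
\[
f_i(h_{2,w})\ge f_i(c)\qquad\text{for all }i\in N\setminus S,
\]
where $i$ is identified with either of its copies in $h_{2,w}$.

As $w\to0$, the game $h_{2,w}$ converges to $h^{[2]}\in\D$. By (CONT) and Lemma~\ref{lem:sum}(ii), the left-hand side converges to $f_i(h)=f_i(c/S)$.
\end{proof}

We now derive additivity from (NGO). The proof splits each player into two parts without synergies, the operation considered by \citet{Besner2022}. Here only an inequality is assumed about its effect on the other players.

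\begin{proposition}\label{prop:shapley}
Let $f$ be a value on a rich class $\D$ that satisfies (PO), (AN), (COV), (REAS), and (NGO). Then $f=\Phi$.
\end{proposition}

\begin{proof}
Let $c_1,c_2\in\D\cap G(N)$. Place them on disjoint copies $\{i^1:i\in N\}$ and $\{i^2:i\in N\}$ of $N$. Allying $i^1$ with $i^2$ for each $i$ in turn transforms $c_1\oplus c_2$ into $c_1+c_2$. Hence $c_1+c_2\in\D$. We claim that
\begin{equation}\label{eq:add}
f(c_1+c_2)=f(c_1)+f(c_2).
\end{equation}
For $|N|=1$ this is (PO), so assume that $|N|\ge2$.

Fix $k\in N$. Let $b=(c_1\oplus c_2)/\{k^1,k^2\}$, and call the allied player $k$. If $k$ forms an alliance with all the players $i^2$, $i\ne k$, the result is equivalent to $c_1$. By (NGO), $f_{i^1}(b)\le f_i(c_1)$ for all $i\ne k$. In the same way, $f_{i^2}(b)\le f_i(c_2)$ for all $i\ne k$. By (PO),
\[
f_k(b)\ge f_k(c_1)+f_k(c_2).
\]
Player $k$ is an outsider in each of the alliances $\{i^1,i^2\}$, $i\neq k$, that lead from $b$ to $c_1+c_2$. By (NGO),
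\[
f_k(c_1+c_2)\ge f_k(b)\ge f_k(c_1)+f_k(c_2).
\]
This holds for every $k\in N$. Summing over $k$ and using (PO), we obtain \eqref{eq:add}.

For $w\ge0$, properties (REAS), (AN), and (PO) give $f(wu_Q)=\Phi(wu_Q)$. By \eqref{eq:add}, $f=\Phi$ on $\HG$. Finally, let $c\in\D$. Separating the positive and negative coefficients of $c$ in the basis $(u_Q)$, we find $c^+,c^-\in\HG$ with $c+c^-=c^+$. Then $f(c)=f(c^+)-f(c^-)=\Phi(c)$.
\end{proof}

\subsection{Characterization of the values}

The following example separates the two cases. It shows on five players the failure of (PA) that \citet{Gomez2024} found for the Tijs value. Its revenue version appears in \citet{Shan2026}.

\begin{example}\label{ex:five}
Let $N=\{1,\dots,5\}$ and $c=u_{\{1,2\}}+u_{\{3,4,5\}}$. Then $\Phi(c)=(\frac12,\frac12,\frac13,\frac13,\frac13)$. Every player has $M_i(c)=0$ and $d_i(c)=1$, so every regular parametric value charges $2/5$ to each. This allocation is not in the core, since $\{3,4,5\}$ pays $6/5>1$. Moreover, if players $1$ and $2$ form an alliance, (REAS) makes it pay $1>4/5$. Thus no regular parametric value satisfies (PA). \hfill$\triangle$
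\end{example}

\begin{theorem}\label{th:main}
Let $f$ be a regular value on a rich class $\D$. Then $f$ satisfies (SOL) if and only if one of the following mutually exclusive statements holds.
\begin{enumerate}
\item[(a)] $f$ is the Shapley value, and the Shapley value satisfies (NGO) on $\D$.
\item[(b)] $f$ is parametric.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $f$ satisfies (SOL). If it has a cross-subsidy, Proposition~\ref{prop:par} gives (b). Otherwise, Propositions~\ref{prop:ngo} and~\ref{prop:shapley} give (a). The two cases are exclusive by Example~\ref{ex:five}.

Conversely, (a) implies (SOL) by definition. Under (b), let $\lambda$ and $\lambda'$ be parameters for $c$ and $c/S$. By Remark~\ref{rem:inv}, the payment of an outsider $i$ changes by $g(d_i(c),\lambda')-g(d_i(c),\lambda)$. All these changes are non-negative if $\lambda'\ge\lambda$, and all are non-positive otherwise.
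\end{proof}

Which of the two cases occur depends on the class. Formula \eqref{eq:segal} below is a form of the third-difference formula of \citet{Segal2003}, and we include its short derivation. A \emph{minor} of $(N,c)$ is a game $X\mapsto c(X\cup B)-c(B)$ on a nonempty set $A\subseteq N$, where $B\subseteq N\setminus A$.

\begin{proposition}\label{prop:exist}
Let $\D$ be a rich class.
\begin{enumerate}
\item[(i)] A regular parametric value exists on $\D$ if and only if every $(N,c)\in\D$ satisfies
\begin{equation}\label{eq:range}
\sum_{i\in N}\min\{0,d_i(c)\}\le E(c)\le\sum_{i\in N}\max\{0,d_i(c)\}.
\end{equation}
Balanced games satisfy \eqref{eq:range}. If all games in $\D$ are concave, the Tijs value is regular and parametric.
\item[(ii)] The Shapley value satisfies (NGO) on $\D$ if
\begin{equation}\label{eq:third}
\Delta_i\Delta_j\Delta_kc(X)\ge0
\end{equation}
for all $(N,c)\in\D$, all distinct $i,j,k\in N$, and all $X\subseteq N\setminus\{i,j,k\}$. If $\D$ is closed under minors, this condition is also necessary.
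\end{enumerate}
\end{proposition}

\begin{proof}
(i) Necessity follows from (PO) and Definition~\ref{def:par}. For sufficiency, take $g(d,\lambda)=\min\{0,d\}+\lambda|d|$. By \eqref{eq:range}, we can choose $\lambda\in[0,1]$ so that (PO) holds. The resulting value satisfies (AN) and (COV). It satisfies (REAS) because $f_i(c)$ lies between $M_i(c)$ and $c(i)$. The parameter is continuous in $c$ wherever some $d_i(c)$ is nonzero. At the other games, continuity of $f$ follows from $|y_i|\le|d_i|$. On concave games this value is $\tau$.

A core allocation $x$ satisfies $M_i(c)\le x_i\le c(i)$ for all $i$. Hence a balanced game has $d_i(c)\ge0$ and $0\le E(c)\le\sum_id_i(c)$.

(ii) By \citet{Owen1972}, $\Phi_k(c)$ is the integral over $x\in[0,1]$ of the expected marginal cost of $k$ when each other player is present independently with probability $x$. In $c/\{i,j\}$, the players $i$ and $j$ are instead both present with probability $x$ and both absent otherwise. Subtracting the two expressions gives
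\begin{equation}\label{eq:segal}
\Phi_k(c/\{i,j\})-\Phi_k(c)=\int_0^1x(1-x)\,\mathbb{E}\big[\Delta_i\Delta_j\Delta_kc(X_x)\big]\,dx,
\end{equation}
where $X_x$ contains each player of $N\setminus\{i,j,k\}$ independently with probability $x$. Every alliance can be formed by successive alliances of two players, all within $\D$. This proves sufficiency. For necessity, apply \eqref{eq:segal} to the minor with $A=\{i,j,k\}$ and $B=X$. Its right-hand side is then $\Delta_i\Delta_j\Delta_kc(X)/6$.
\end{proof}

Each game $u_Q$ satisfies \eqref{eq:third}, so both cases of Theorem~\ref{th:main} occur on $\HG$. The properties that concern the members of an alliance decide between them.

\begin{theorem}\label{th:alliances}
Let $f$ be a regular value satisfying (SOL) on a rich class. Then $f$ satisfies (PA) if and only if $f=\Phi$. If $f$ always selects a core allocation, then $f=\Phi$. On $\HG$, the Shapley value is the unique regular value that satisfies (SOL) and (PA), and the unique regular value that satisfies (SOL) and lies in the core.
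\end{theorem}

\begin{proof}
By Example~\ref{ex:five}, either (PA) or core selection excludes case (b) of Theorem~\ref{th:main}. If $f=\Phi$, case (a) holds, and (NGO) and (PO) give (PA). On $\HG$, the Shapley value satisfies (NGO) by Proposition~\ref{prop:exist}(ii). It lies in the core because it divides the cost of each section among the users of that section.
\end{proof}

In practice, fares are published section by section. This leads to our last property.

\begin{definition}
A value $f$ on $\HG$ satisfies \textbf{implementation by tolls} (TOLL) if, for every generalized highway problem $(N,K,C,T)$ with associated game $c$, there are numbers $(\pi_t)_{t\in K}$ such that $f_i(c)=\sum_{t\in T(i)}\pi_t$ for all $i\in N$.
\end{definition}

The toll $\pi_t$ may depend on the whole problem in any way. In particular, a section need not recover its own cost.

\begin{theorem}\label{th:tolls}
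The Shapley value and the Tijs value are the only regular values on $\HG$ that satisfy (SOL) and (TOLL).
\end{theorem}

\begin{proof}
Both values are regular and satisfy (SOL), by Theorem~\ref{th:main} and Proposition~\ref{prop:exist}. The Shapley value has the tolls $\pi_t=C(t)/|N_t|$. The Tijs value, with parameter $\lambda$, has the tolls $\pi_t=C(t)$ if $|N_t|=1$ and $\pi_t=\lambda C(t)$ otherwise.

Now let $f\ne\Phi$ be a regular value satisfying (SOL) and (TOLL). By Theorem~\ref{th:main}, it is parametric for some function $g$. Fix $(N,c)\in\HG$ and $\varepsilon>0$. For each $i\in N$, write $d_i(c)=n_i\varepsilon+r_i$, where $n_i\ge0$ is an integer and $0\le r_i<\varepsilon$.

We construct an auxiliary highway. For each $i\in N$, it has $n_i$ sections of cost $\varepsilon$ and one section of cost $r_i$. One \emph{long} user travels exactly these $n_i+1$ sections. Each section also has one \emph{short} user, who travels no other section. Let $z$ be the associated game. All its players have separable cost zero, and the long user attached to $i$ has shared cost $d_i(c)$.

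Choose $m$ with $R(z)/m\le\varepsilon$, and let $\lambda$ be a parameter for the generalized highway game $c^{[m]}\oplus z$. By (TOLL), a long user pays as much as the short users on its route together. That is,
\[
g(d_i(c),\lambda)=n_i\,g(\varepsilon,\lambda)+g(r_i,\lambda).
\]
Put $\kappa=g(\varepsilon,\lambda)/\varepsilon\in[0,1]$. Since $g(r_i,\lambda)$ and $\kappa r_i$ both lie in $[0,r_i]$, we have
\[
|g(d_i(c),\lambda)-\kappa\,d_i(c)|=|g(r_i,\lambda)-\kappa r_i|<\varepsilon.
\]
By Lemma~\ref{lem:sum}(iii), $|y_i(c)-g(d_i(c),\lambda)|\le\varepsilon$. Thus $|y_i(c)-\kappa\,d_i(c)|<2\varepsilon$ for all $i\in N$.

Since $\varepsilon$ is arbitrary, the vector $y(c)$ belongs to the closed segment $\{\kappa\,d(c):\kappa\in[0,1]\}$. By (PO), $f(c)=\tau(c)$.
\end{proof}

We next show that none of (COV), (REAS), and (CONT) can be removed from Theorem~\ref{th:main}, even on $\HG$. Each of the following values satisfies (SOL) and the other four regularity properties, and is neither parametric nor the Shapley value.
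\begin{itemize}
\item Without (COV), let $f_i(c)$ be the median of $M_i(c)$, $\mu$, and $c(i)$, where $\mu$ is chosen so that (PO) holds.
\item Without (REAS), let $f_i(c)=M_i(c)+E(c)/|N|$.
\item Without (CONT), write $c=\sum_Qw_Qu_Q$. Call $i$ a \emph{leaf with neighbor} $j\ne i$ if $\{i,j\}$ is the only set $Q\ni i$ with $|Q|\ge2$ and $w_Q>0$. Start from $\Phi(c)$ and, for every leaf $i$ with neighbor $j$, move $w_{\{i,j\}}/2$ from the payment of $j$ to that of $i$.

To check (SOL), note that an alliance does not change the division of a section of positive cost that it does not use. If the allied player $s$ is a leaf of $c/S$, then its neighbor is the only outsider whose payment can change. If $s$ is not a leaf, then no outsider pays a smaller fraction of any section, because the number of users does not grow and an outsider that was a leaf remains one. This value differs from $\Phi$ at $u_{\{1,2\}}+u_{\{2,3\}}$. It agrees with $\Phi$ in Example~\ref{ex:five}, so it is not parametric.
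\end{itemize}

\citet{Gomez2024} propose adding maintenance costs to the model, along the lines of \citet{Fragnelli2000}. The next example shows that this can eliminate case (a).

\begin{example}\label{ex:maint}
A single section is used by heavy vehicles $H=\{1,2\}$ and light vehicles $L=\{3,4,5\}$. A basic road costs $3$. A reinforced road, which heavy vehicles require, costs $4$ plus a maintenance cost of $1$ for each light vehicle. Thus $c(S)=3$ if $\emptyset\ne S\subseteq L$, and $c(S)=4+|S\cap L|$ if $S\cap H\ne\emptyset$. The allocation $(2,2,1,1,1)$ belongs to the core. Since
\[
c=3u_N+u_H+\sum_{i\in L}\big(u_{\{i\}}+u_H-u_{H\cup\{i\}}\big),
\]
the Shapley value charges each light vehicle $\frac35+1-\frac13=\frac{19}{15}$. After the alliance of $H$, it charges $\frac34+1-\frac12=\frac54<\frac{19}{15}$.

Hence $\Phi$ violates (NGO) on every rich class containing $c$. On such a class, every regular value satisfying (SOL) is parametric. It therefore penalizes some alliance and does not always lie in the core. \hfill$\triangle$
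\end{example}

Table~\ref{tab:classes} collects the outcome for several rich classes. The class in its second row is closed under alliances because a third difference involving $s$ is a telescoping sum of third differences of the original game. The remaining negative entries follow from two three-player games. The concave game $c(S)=\min\{|S|,2\}$ has third difference $-1$, so $\Phi$ violates (NGO) by \eqref{eq:segal}. The subadditive game in which every coalition of one or two players costs $1$ and $c(N)=2$ has $d_i(c)=0$ and $E(c)=-1$, so it violates \eqref{eq:range}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
Class of games & Shapley value & Parametric values\\
\midrule
Generalized highway games & yes & yes\\
Concave games satisfying \eqref{eq:third} & yes & yes\\
All concave games & no & yes\\
All balanced games & no & yes\\
All subadditive games & no & no\\
All games & no & no\\
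\bottomrule
\end{tabular}
\caption{Existence of regular values satisfying (SOL). There are no other types.}
\label{tab:classes}
\end{table}

\section{An illustration on the Spanish AP-9 highway}\label{sec:ap9}

\citet[Section~4]{Gomez2024} compute fares for the AP-9 highway before and after an alliance of all vehicles in the heaviest category, called heavy~2. Every light vehicle and every heavy~1 vehicle is a union by itself, and hence an outsider. They consider a baseline scenario and a second one in which the road level needed only by heavy~2 vehicles is four times as expensive. Table~\ref{tab:ap9} takes from their results the fares for two trips.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcccc}
\toprule
& & \multicolumn{2}{c}{Shapley} & \multicolumn{2}{c}{Tijs}\\
\cmidrule(lr){3-4}\cmidrule(lr){5-6}
Scenario & Trip & Before & After & Before & After\\
\midrule
Baseline & Light, Morrazo--Vigo & 1.10 & 1.14 & 2.59 & 2.65\\
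& Heavy 1, A Coru\~na--Macenda & 3.30 & 4.78 & 1.79 & 1.84\\
\midrule
Expensive level & Light, Morrazo--Vigo & 1.10 & 1.14 & 2.74 & 2.65\\
& Heavy 1, A Coru\~na--Macenda & 3.30 & 4.78 & 1.89 & 1.83\\
\bottomrule
\end{tabular}
\caption{Fares of two outsiders before and after the alliance of heavy~2 vehicles.}
\label{tab:ap9}
\end{table}

Both cases of Theorem~\ref{th:main} can be seen. Under the Shapley value, both outsiders pay more in both scenarios, although the increases are of very different sizes. Under the Tijs value, both pay more in the first scenario and both pay less in the second.

A regulator might try to moderate these effects by charging the average of the two values. In the second scenario, the alliance would then lower the light fare from about $1.92$ to about $1.90$, and raise the heavy~1 fare from about $2.60$ to about $3.31$. Theorem~\ref{th:tolls} shows that this is not caused by the particular compromise chosen. For every regular value on $\HG$ that is implemented by tolls, other than $\Phi$ and $\tau$, some alliance on some highway moves two outsiders in opposite directions.

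\section{Conclusions}\label{sec:concl}

We have classified the regular values under which an alliance affects all outsiders in the same direction, on every rich class of cost games. A value of this kind is either the Shapley value or a parametric rule based on shared costs. For generalized highway games, implementation by tolls leaves exactly the two rules that \citet{Gomez2024} apply among unions. The harmful alliances that they found for the Tijs value cannot be avoided by another regular value that satisfies solidarity and keeps any cross-subsidy.

The results have three limits. First, they concern the total payment of each union, and not its division among the members. Second, they assume that these totals depend only on the quotient game, which excludes rules that weight unions by their size. Third, the proofs use direct sums with arbitrarily many players, so they do not cover a fixed population or the class of airport games. It remains open which additional values appear on those smaller domains, and whether solidarity for alliances of two unions is enough for the classification.

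\end{document}
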